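# A SHORT GLOBAL CONVERGENCE PROOF FOR DENNIS, EL-ALEM, AND MACIEL'S CLASS OF TRUST-REGION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

El-Alem proved that the trust-region algorithms of Dennis, El-Alem, and Maciel drive the constraint violation to zero, and the reduced gradient to zero along a subsequence. We give a shorter, self-contained proof under the same assumptions: smooth and bounded problem data, a constraint Jacobian of uniformly full rank, and bounded multiplier estimates, Hessian approximations, and null-space bases. The main step shows that the penalty parameter cannot increase while the constraint violation is below a fixed multiple of the squared norm of the reduced gradient. The proof also shows that the violations are square summable.

KEY WORDS: Equality constrained optimization, trust region, penalty parameter, global convergence

## 1 INTRODUCTION

We consider the problem

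$$\text{(EQ)}\qquad \text{minimize } f(x)\quad\text{subject to } C(x)=0,$$

where $f:\Re^n\to\Re$, $C:\Re^n\to\Re^m$, and $m<n$. Many trust-region methods for (EQ) build each step from one component that improves linearized feasibility and another that reduces a model of the Lagrangian. Dennis, El-Alem, and Maciel (1997)[2] proved global convergence for a broad class of such methods, which we call the DEM class. Related theories treat second-order convergence (Dennis and Vicente (1997)[3]) and rank-deficient constraints (El-Alem (1999)[6]).

El-Alem (1997)[5, Theorems 4.11 and 4.14] strengthened the result of [2] to

$$\lim_{k\to\infty}\|C_k\|=0,\qquad \liminf_{k\to\infty}\|W_k^T\nabla f_k\|=0,$$

where the columns of $W_k$ span the null space of $\nabla C_k^T$. His is the shortest earlier proof known to us. It uses twelve lemmas, seven of them proved by reference to other papers. Both theorems treat bounded and unbounded penalty parameters separately, and the second also distinguishes several possible histories of rejected steps.

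We prove the same two limits, under the assumptions of [5], from five short lemmas that are proved in full. The new step is Lemma 4.5. If $\|C_k\|$ is below a fixed multiple of $\|W_k^T\nabla f_k\|^2$, then the trust-region radius stays above a fixed multiple of $\|C_k\|^{1/2}$, *however large the penalty parameter is*. Such a radius is too large to trigger an increase of that parameter. We therefore need no estimate of its size and no separate argument for the case in which it is unbounded.

The other ingredients are known. Lemmas 4.1, 4.2, and 4.4 are versions of estimates in Powell (1975)[8], El-Alem (1991)[4], and [2, 5]. Lemma 4.3 uses the rescaled merit function of Byrd, Gilbert, and Nocedal (2000)[1]; see also Sun and Nocedal (2024)[9]. The fact that the penalty parameter is unchanged when the violation is small relative to the radius, and the reduced gradient is not small, comes from [2]. Lemma 4.5 also has a relative in the filter theory of Fletcher, Leyffer, and Toint (2002)[7], where a decreasing radius must meet an interval of acceptable values whose upper end is a square root.

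Section 2 describes the algorithms and Section 3 lists the problem assumptions. The proof is in Section 4, and Section 5 offers some closing remarks.

All norms are Euclidean, and a subscript $k$ on a function means evaluation at the $k$th iterate. We write $\ell(x,\lambda)=f(x)+\lambda^TC(x)$ and

$$c_k=\|C_k\|,\qquad g_k=\|W_k^T\nabla f_k\|=\|W_k^T\nabla_x\ell_k\|.$$

Within a fixed iteration we shorten these to $c$ and $g$.

## 2 THE DEM CLASS OF ALGORITHMS

### 2.1 Description of the class

Iteration $k$ consists of one or more *trials* at the point $x_k$, and ends when a trial is accepted. It uses the model

$$q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks,$$

with $H_k$ symmetric. A trial with radius $\delta$ computes a step $s=s^n+s^t$ such that

$$\|s^n\|\le\min\{\sigma_1\delta,\,K_1c\},\qquad \nabla C_k^Ts^t=0,\qquad \|s\|\le\delta. \tag{1}$$

Each component achieves a fraction of its Cauchy decrease:

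$$c^2-\|C_k+\nabla C_k^Ts^n\|^2\ge\sigma_2\left[c^2-\|C_k+\nabla C_k^Ts^{ncp}\|^2\right], \tag{2}$$

$$q_k(s^n)-q_k(s)\ge\sigma_3\left[q_k(s^n)-q_k(s^n+s^{tcp})\right]. \tag{3}$$

Here $K_1>0$, $\sigma_1\in(0,1)$, and $\sigma_2,\sigma_3\in(0,1]$ are fixed. The step $s^{ncp}$ minimizes $\|C_k+\nabla C_k^Ty\|$ along the direction $-\nabla C_kC_k$, subject to $\|y\|\le\sigma_1\delta$. The step $s^{tcp}$ minimizes $q_k(s^n+y)$ along the direction $-W_kW_k^T\nabla q_k(s^n)$, subject to $\|s^n+y\|\le\delta$.

The trial then chooses a multiplier estimate $\lambda^+$. Put

$$r=C_k+\nabla C_k^Ts,\qquad h=c^2-\|r\|^2,\qquad p=q_k(0)-q_k(s)-(\lambda^+-\lambda_k)^Tr.$$

By (1) and (2), $h\ge0$, that is, $\|r\|\le c$. The merit function is $\Phi(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$, and its actual and predicted reductions are

$$Ared=\Phi(x_k,\lambda_k;\rho)-\Phi(x_k+s,\lambda^+;\rho),\qquad Pred=p+\rho h.$$

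The penalty parameter $\rho$ is obtained from a tentative value $\rho^-$ by the rule

$$\rho=\begin{cases}\rho^- & \text{if } p+\rho^-h\ge\frac12\rho^-h,\\ -2p/h+\beta_o & \text{otherwise,}\end{cases} \tag{4}$$

where $\beta_o>0$. At the first trial $\rho^-=\rho_{k-1}$. At later trials $\rho^-$ may be either $\rho_{k-1}$ or the value left by the preceding trial; the proof covers both conventions.

### 2.2 Summary of the class

**Algorithm 2.1.** Fix $\alpha,\eta_1\in(0,1)$, $0<\delta_{\min}\le\delta_{\max}$, and $\varepsilon_{tol}\ge0$. Given $x_0$ and $\lambda_0$, set $\rho_{-1}=1$ and $k=0$.

**step 1.** Compute $W_k$. Stop if $c_k+g_k\le\varepsilon_{tol}$. Otherwise choose $H_k$ and $\delta\in[\delta_{\min},\delta_{\max}]$.

**step 2.** Compute $s$ satisfying (1)–(3), choose $\lambda^+$, and obtain $\rho$ from (4).

**step 3.** If $Ared<\eta_1Pred$, reject the trial, set $\delta=\alpha\|s\|$, and return to step 2.

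**step 4.** Accept the trial. Set $x_{k+1}=x_k+s$, $\lambda_{k+1}=\lambda^+$, and $\rho_k=\rho$. Increase $k$ by one and return to step 1.

Step 1 includes the radius updates allowed in [5]. We write $Ared_k$ and $Pred_k$ for the reductions at the accepted trial. The value $\varepsilon_{tol}=0$ is permitted so that we can speak of infinite runs.

### 2.3 Properties of the class

As in [5], the matrices $W_k$ and $H_k$ and the multiplier estimates, including those of rejected trials, are uniformly bounded. The class also keeps the singular values of $W_k$ away from zero. This makes $g_k$ a meaningful measure of stationarity, but the proof does not need it.

We use only three properties of rule (4).

**(R1)** Every trial of iteration $k$ has $\rho\ge\rho_{k-1}\ge1$.

**(R2)** Every trial has $Pred\ge\frac12\rho h$.

**(R3)** If $p\ge0$ at every trial of iteration $k$, then $\rho=\rho_{k-1}$ at all these trials.

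They hold because the second line of (4) is used only when $-2p>\rho^-h$, and it then gives $\rho>\rho^-$ and $p+\frac12\rho h\ge0$. It is never used when $h=0$: by Lemma 4.1 below, which does not involve $\rho$, we then have $c=0$ and $p\ge0$.

## 3 PROBLEM ASSUMPTIONS

Let $\Omega$ be a convex set containing all iterates and trial points. The following assumptions, which are those of [5], are in force from now on.

**(P1)** $f$ and $C$ are twice continuously differentiable on $\Omega$.

**(P2)** The columns of $\nabla C(x)$ are linearly independent at every $x\in\Omega$.

**(P3)** $f$, $C$, their first and second derivatives, and $(\nabla C^T\nabla C)^{-1}$ are bounded on $\Omega$.

All constants below, including those in $O(\cdot)$ terms, depend only on these bounds, on the bounds in Section 2.3, and on the fixed parameters of the algorithm. In particular, they do not depend on the iteration, the trial, or $\rho$.

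## 4 GLOBAL CONVERGENCE

### 4.1 Technical Lemmas

The first two lemmas concern a single trial.

**Lemma 4.1.** *There are constants $\gamma\in(0,1]$ and $K\ge1$ such that every trial satisfies*

$$h\ge2\gamma c\min\{c,\delta\}, \tag{5}$$

$$p\ge2\gamma g\min\{g,\delta\}-Kc. \tag{6}$$

*Proof.* Let $\varphi$ be a quadratic with gradient $v$ at the origin and with Hessian of norm at most $L$, where $L>0$. For $\Delta>0$, a step of length $a=\min\{\|v\|/L,\Delta\}$ along $-v$ reduces $\varphi$ by at least

$$a\|v\|-\tfrac12La^2\ge\tfrac12\|v\|\min\{\|v\|/L,\Delta\}.$$

First take $\varphi(y)=\|C_k+\nabla C_k^Ty\|^2$ and $\Delta=\sigma_1\delta$. By (P2) and (P3), the norm of $v=2\nabla C_kC_k$ is at least a positive constant times $c$. Hence (2) gives (5) for a small enough $\gamma$.

Next take $\varphi(y)=q_k(s^n+W_ky)$ and $\Delta=(1-\sigma_1)\delta/\|W_k\|$, so that $\|y\|\le\Delta$ implies $\|s^n+W_ky\|\le\delta$. Now $v=W_k^T\nabla f_k+W_k^TH_ks^n$. After reducing $\gamma$ if necessary, (3) gives

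$$q_k(s^n)-q_k(s)\ge2\gamma\|v\|\min\{\|v\|,\delta\}.$$

By (1), $\|v\|=g+O(c)$. The function $a\mapsto a\min\{a,\delta\}$ is $2\delta_{\max}$-Lipschitz on $[0,\infty)$, so the right side equals $2\gamma g\min\{g,\delta\}+O(c)$. The remaining terms of $p$ are $q_k(0)-q_k(s^n)$ and $-(\lambda^+-\lambda_k)^Tr$. Both are $O(c)$, because $\|s^n\|\le\min\{K_1c,\delta_{\max}\}$ and $\|r\|\le c$. This proves (6). □

From (R2) and (5),

$$Pred\ge\gamma\rho c\min\{c,\delta\}. \tag{7}$$

Trials are made only when $c+g>0$. Thus $Pred>0$, by (7) if $c>0$ and by (6) if $c=0$. In particular, step 3 agrees with the usual test on the ratio $Ared/Pred$.

**Lemma 4.2.** *If $K$ is large enough, every rejected trial satisfies*

$$Pred<K\|s\|^2\left(1+\rho c+\rho\|s\|^2\right) \tag{8}$$

*and*

$$Pred<K\rho\|s\|^2. \tag{9}$$

*Proof.* Let $e=C(x_k+s)-r$. Since $q_k(s)=f_k+\nabla f_k^Ts+\frac12s^TH_ks+\lambda_k^Tr$, the definitions give

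$$Pred-Ared=\left[f(x_k+s)-f_k-\nabla f_k^Ts-\tfrac12s^TH_ks\right]+(\lambda^+)^Te+\rho\left(2r^Te+\|e\|^2\right).$$

By Taylor's theorem, the bracket and $\|e\|$ are $O(\|s\|^2)$. Also $\|r\|\le c$, and rejection means that $(1-\eta_1)Pred<Pred-Ared$. This yields (8). Since $\rho\ge1$ and both $c$ and $\|s\|$ are bounded, (9) follows after enlarging $K$. □

We now fix one $K\ge1$ for which both lemmas hold and $c_k,g_k\le K$ for all $k$. The next lemma measures the total progress of a run.

**Lemma 4.3.** *In an infinite run, $\sum_k Pred_k/\rho_k<\infty$.*

*Proof.* Choose $b$ with $\ell_k+b\ge0$ for all $k$, and let

$$\Psi_k=\frac{\ell_k+b}{\rho_{k-1}}+c_k^2\ge0.$$

Since $\rho_k\ge\rho_{k-1}$,

$$\Psi_k-\Psi_{k+1}\ge\frac{\ell_k-\ell_{k+1}}{\rho_k}+c_k^2-c_{k+1}^2=\frac{Ared_k}{\rho_k}\ge\eta_1\frac{Pred_k}{\rho_k}.$$

Summing over $k$ bounds the series by $\Psi_0/\eta_1$. □

### 4.2 Intermediate Results

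The following standard bound on the radius will be applied once to $c$ and once to $g$. Put

$$\kappa=\min\{\alpha,\delta_{\min}\}/K,\qquad \mu=\kappa\gamma^2.$$

Both numbers lie in $(0,1)$.

**Lemma 4.4.** *Let $0<u\le K$ and $0<\nu\le1$. Suppose that every trial of iteration $k$ satisfies $Pred\ge\nu\rho u\min\{u,\delta\}$. Then every trial has $\min\{u,\delta\}\ge\kappa\nu u$, and the iteration ends after finitely many trials.*

*Proof.* Clearly $u\ge\kappa\nu u$, and the first radius is at least $\delta_{\min}\ge\kappa\nu u$. If a trial is rejected, then (9) and $\|s\|\le\delta$ give

$$\nu u\min\{u,\|s\|\}<K\|s\|^2.$$

Whichever term attains the minimum, $\|s\|\ge\nu u/K$. So the next radius $\alpha\|s\|$ is at least $\kappa\nu u$. Each rejection multiplies the radius by at most $\alpha$, so there are only finitely many rejections. □

When $c>0$, inequality (7) allows us to take $u=c$ and $\nu=\gamma$. Substituting the resulting bound into (5) and (7), we find that every trial satisfies

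$$h\ge2\mu c^2,\qquad Pred\ge\mu\rho c^2. \tag{10}$$

These inequalities also hold when $c=0$.

We come to the main step of the proof.

**Lemma 4.5.** *There is a constant $\theta>0$ with the following property. If $0\le c_k\le\theta g_k^2$ and $g_k>0$, then iteration $k$ ends after finitely many trials, and*

$$\rho_k=\rho_{k-1},\qquad Pred_k\ge\mu g_k^2/\rho_k.$$

*Proof.* Let $\tau=\min\{\alpha,\delta_{\min}\}\sqrt{\mu/K}$ and $\theta=(\gamma\tau/K)^2$. Then $\tau\le1$, and the hypothesis gives $g\ge K\sqrt c/(\gamma\tau)\ge\tau\sqrt c$. So any trial with $\delta\ge\tau\sqrt c$ has $\gamma g\min\{g,\delta\}\ge Kc$, and therefore, by (6),

$$p\ge\gamma g\min\{g,\delta\}\ge c. \tag{11}$$

We show by induction that every trial has $\delta\ge\tau\sqrt c$. The first one does, since $\tau\sqrt c\le\delta_{\min}$. Suppose that a trial with $\delta\ge\tau\sqrt c$ is rejected. If $\|s\|^2\le c$, then (10), (11), and (8) give

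$$\mu c\,(1+2\rho c)\le p+\rho h=Pred<K\|s\|^2(1+2\rho c).$$

The factor containing $\rho$ cancels, leaving $\|s\|^2\ge\mu c/K$. The same bound is obvious if $\|s\|^2>c$. Hence the next radius $\alpha\|s\|$ is at least $\tau\sqrt c$, which completes the induction.

Thus (11) holds at every trial, and (R3) gives $\rho=\rho_{k-1}$ throughout the iteration. Since $Pred\ge p$, Lemma 4.4 applies with $u=g$ and $\nu=\gamma/\rho_{k-1}$. The iteration therefore ends, and $Pred_k\ge\gamma g\cdot\kappa\nu g=\mu g^2/\rho_k$. □

### 4.3 Convergence to the Feasible Set

**Theorem 4.6.** *Assume (P1)–(P3). For any member of the DEM class, every iteration ends after finitely many trials. In an infinite run,*

$$\sum_k\|C_k\|^2<\infty,\qquad\text{and hence}\qquad\lim_{k\to\infty}\|C_k\|=0.$$

*Proof.* The iteration ends by (7) and Lemma 4.4 if $c_k>0$, and by Lemma 4.5 if $c_k=0$. By (10), $\mu c_k^2\le Pred_k/\rho_k$, and Lemma 4.3 applies. □

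### 4.4 Main Result

**Theorem 4.7.** *Assume (P1)–(P3). For any member of the DEM class, an infinite run satisfies*

$$\liminf_{k\to\infty}\|W_k^T\nabla f_k\|=0.$$

*Consequently, the algorithm terminates whenever $\varepsilon_{tol}>0$.*

*Proof.* If $c_k>\theta g_k^2$ for infinitely many $k$, then $g_k\to0$ along these indices, because $c_k\to0$.

Otherwise Lemma 4.5 applies for all large $k$. Then $\rho_k$ is eventually equal to a constant $\bar\rho$, and $Pred_k/\rho_k\ge\mu g_k^2/\bar\rho^2$ for all large $k$. Lemma 4.3 gives $g_k\to0$.

Together with Theorem 4.6, this shows that $\liminf_k(c_k+g_k)=0$ in any infinite run. Step 1 makes this impossible when $\varepsilon_{tol}>0$. □

## 5 CONCLUDING REMARKS

Theorems 4.6 and 4.7 contain Theorems 4.11 and 4.14 of [5]. The argument rests on one telescoping sum and two lower bounds. Every iteration contributes at least $\mu c_k^2$ to the sum. An iteration with $c_k\le\theta g_k^2$ contributes at least $\mu g_k^2/\rho_k^2$ and leaves the penalty parameter unchanged.

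Because the size of a penalty increase is never estimated, both theorems remain valid when (4) is replaced by any rule satisfying (R1)–(R3), however large its increases are. As in [5], the proof does use the uniform rank condition and the requirement that each iteration begin with a radius of at least $\delta_{\min}$.
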